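# The Optimal Infinite-Horizon Privacy Level of Exact Distributed Nash Equilibrium Seeking in Aggregative Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much $(0,\delta)$-differential privacy is compatible with exact distributed Nash equilibrium seeking in aggregative games. There are $N$ players with decisions in $[-R,R]$, adjacent cost functions have the same gradient within distance $\alpha$ of the equilibrium, and an eavesdropper records all messages forever. For strongly monotone games with a fixed condition number, and for $R/\alpha$ above an absolute constant, the smallest attainable $\delta$ is of order
$$\min\Big\{1,\ \sqrt{\tfrac1N\ln\big(1+\tfrac{R^2}{N\alpha^2}\big)}\Big\}.$$
This level is attained by an algorithm that uses a stochastic event-trigger in its early iterations and a stochastic quantizer afterwards. The algorithm does not need to know $\alpha$. It converges linearly with a constant stepsize, and with vanishing stepsizes it converges almost surely under strict monotonicity alone. The matching lower bound holds for every exact algorithm with discrete messages, on every connected graph.

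## 1 Introduction

In an aggregative game, each cost depends on the player's own decision and on the average of all decisions. A Nash equilibrium (NE) can be computed without a coordinator if neighbors exchange estimates of this average [1]. These messages carry information about the cost functions, and differential privacy [2] measures how much of it an eavesdropper can recover.

Ye et al. [3] obtained differential privacy for such games by adding noise to the messages, and Chen et al. [4] combined noise with compression. Both methods reach only a neighborhood of the NE. Wang and Nedić [5] obtained exact convergence with a finite cumulative privacy budget, for adjacent costs that behave identically near the equilibrium.

Random quantization is another source of privacy. Wang and Başar [6] used it to prove $(0,\delta)$-differential privacy for each iteration of distributed optimization, and [7,8] did so for aggregative games. The work closest to ours is that of Meng and Ma [9], who combine a stochastic event-trigger with a stochastic quantizer under an adjacency relation like that of [5]. Their theorems state almost sure convergence and $(0,\delta)$-differential privacy over infinitely many iterations. Zhang et al. [10] give an infinite-horizon guarantee for online optimization, where the protected object is one sample of a data stream.

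The privacy level in [9, Theorem 2] is proportional to an unspecified sensitivity constant, so it does not tell which values of $\delta$ can be guaranteed. Large populations are known to help when a trusted mediator is available [11], and in polymatrix games when the adversary observes only a few channels [12]. The latter paper also proves impossibility results for unrestricted changes of a payoff matrix. To our knowledge, the optimal level in the setting of [9] has not been determined. Writing $M=R/\alpha$, our contributions are as follows.

1) We design an algorithm that converges almost surely under the assumptions of [9]. Under strong monotonicity it converges linearly, whereas the rate given in [9, Remark 5] is not even summable (Theorem 1).

2) For strongly monotone games, we bound its infinite-horizon privacy level explicitly and uniformly over adjacent pairs. The level is always below one. It is $O(M/N)$ for $M\le\sqrt N$ and $O(\sqrt{\ln(1+M^2/N)/N})$ for $M\ge\sqrt N$ (Theorem 2).

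3) We prove that no exact algorithm improves on this level by more than a factor depending only on the condition number (Theorem 3). In particular, no tuning can make $\delta$ arbitrarily small for a fixed population.

**Notations.** $\Pi_A$ is the projection onto an interval $A$. For probability laws, $\mathrm{TV}(P,P')=\sup_{\mathcal O}|P(\mathcal O)-P'(\mathcal O)|$, and $\mathrm{KL}$ is the Kullback–Leibler divergence. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 2 Preliminaries and Problem Formulation

### 2.1 Aggregative Game

There are $N\ge2$ players on a connected undirected graph. Player $i$ chooses $x_i$ in a publicly known compact interval $\Omega_i\subseteq[-R,R]$. Its private cost is $f_i(x_i,\bar x)$, where $\bar x=\frac1N\sum_jx_j$ lies in $\bar\Omega=\frac1N\sum_j\Omega_j$. Put
$$F_i(x,u)=\partial_xf_i(x,u)+\tfrac1N\partial_uf_i(x,u),\qquad \phi(\mathbf x)=\big(F_i(x_i,\bar x)\big)_{i=1}^N .$$

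**Assumption 1.** Each $F_i$ is continuous on $\Omega_i\times\bar\Omega$ and nondecreasing in $x$.

**Assumption 2.** Each $F_i$ is $l$-Lipschitz in $u$.

**Assumption 3.** The map $\phi$ is strictly monotone.

Under these assumptions there is a unique NE $\mathbf x^*$ [13]. With $u^*$ its average, it is characterized by
$$F_i(x_i^*,u^*)(x-x_i^*)\ge0\qquad\text{for all } x\in\Omega_i \text{ and all } i. \tag{1}$$

**Assumption 4.** For a known $\kappa\ge1$ and some $\mu>0$ with $l\le\kappa\mu$, the map $\phi$ and all maps $F_i(\cdot,u)$ are $\mu$-strongly monotone.

Let $\mathcal C_\kappa$ be the class of games that satisfy Assumptions 1–4.

**Remark 1.** Assumptions 1–3 are those of [9], written for the maps $F_i$. The proofs use only these maps and (1), so they also apply if the term $\frac1N\partial_uf_i$ is omitted and (1) defines the equilibrium. Assumption 4 is used for rates and for uniform privacy levels.

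### 2.2 Differential Privacy

**Definition 1 (Distributed Algorithm).** Each player has a private random seed, independent of the other seeds and of the costs. In every round it sends each neighbor a symbol from a countable alphabet, where silence counts as a symbol. These symbols, and its current decision in $\Omega_i$, are measurable functions of its cost, its seed and the symbols it received in earlier rounds. The *transcript* is the list of all symbols sent. The algorithm is *exact* if the decisions converge in probability to the NE for every game in $\mathcal C_\kappa$.

**Definition 2 (Adjacent).** Games $\mathbf F$ and $\mathbf F'$ are $\alpha$-adjacent if they differ only in the cost of one player $i$, and $F_i(x,u)=F_i'(x,u)$ for all $u$ whenever $|x-x_i^*|<\alpha$. Here $\mathbf x^*$ is the NE of $\mathbf F$.

By (1), adjacent games have the same NE.

**Definition 3 (Differential Privacy).** An algorithm is $(0,\delta)$-differentially private at radius $\alpha$ if, for all $\alpha$-adjacent $\mathbf F,\mathbf F'\in\mathcal C_\kappa$, the laws of the two infinite transcripts are within total variation distance $\delta$.

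**Remark 2.** Definition 3 of [9] requires the projected gradient steps of the two costs to agree within some radius of $x_i^*$. We read this as agreement at each common point, and we keep the radius as a parameter. As observed in [12], this type of adjacency protects a cost only away from the equilibrium.

## 3 Differentially Private Distributed NE Seeking

### 3.1 Privacy-Preserving Mechanism

Given a resolution $d>0$, a value $b\in[-R,R]$ is released as a random number $z$ with law $\mathcal M_d(b)$.

*Stochastic event-trigger, used when $d\ge R$.* The player fires ($\varsigma=1$) with probability $R(2R+b)/(4d^2)$ and is otherwise silent ($\varsigma=0$). The outcome is read as $z=4d^2\varsigma/R-2R$.

*Stochastic quantizer, used when $d<R$.* The player releases $z=Q_d(b)+d\nu$. Here $Q_d$ is unbiased random rounding to the two nearest multiples of $d$, and $\nu$ is an independent integer with $\mathbb P(\nu=j)=\pi(j)=2^{-|j|}/3$.

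The first rule is a sparse version of one-bit mean estimation [14]. The second adds the geometric noise of [15] to the quantizer used in [9].

**Lemma 1.** The support of $\mathcal M_d(b)$ does not depend on $b$, and
$$\mathbb Ez=b,\qquad \mathbb E(z-b)^2\le12d^2,\qquad \mathbb E(z-b)^4\le192\max\{d^4,d^6/R^2\},$$
$$\mathrm{TV}(\mathcal M_d(b),\mathcal M_d(b'))\le\frac{R|b-b'|}{2d^2},\qquad \mathrm{KL}(\mathcal M_d(b)\|\mathcal M_d(b'))\le\frac{|b-b'|^2}{d^2}.$$

**Proof.** The claims on the support and the mean are immediate.

For the trigger, the firing probability $p$ satisfies $R^2/(4d^2)\le p\le3R^2/(4d^2)\le3/4$, and $|z-b|\le4d^2/R$. This gives the moment bounds. The total variation distance is $|p-p'|=R|b-b'|/(4d^2)$, and $\mathrm{KL}\le(p-p')^2/(p'(1-p'))\le|b-b'|^2/d^2$.

For the quantizer, the moment bounds follow from $\mathbb E\nu^2=4$, $\mathbb E\nu^4=100$ and $|Q_d(b)-b|\le d$. If $b/d=n+t$ with $n\in\mathbb Z$ and $t\in[0,1]$, then $z=jd$ has probability $p_j=(1-t)\pi(j-n)+t\pi(j-n-1)$. Neighboring values of $\pi$ differ by a factor of two, so $|\partial_tp_j|\le p_j$. With $\epsilon=|b-b'|/d$, integration gives $\sum_j|p_j-p_j'|\le\epsilon$ and $|\ln(p_j/p_j')|\le\epsilon$. Hence $\mathrm{TV}\le\epsilon/2\le R\epsilon/(2d)$ and $\mathrm{KL}\le\sum_j(p_j-p_j')\ln(p_j/p_j')\le\epsilon^2$. ∎

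### 3.2 Algorithm Design

For $u\in\mathbb R$, define the response set
$$B_i(u)=\{x\in\Omega_i:\ F_i(x,\Pi_{\bar\Omega}u)(x'-x)\ge0\ \text{ for all } x'\in\Omega_i\}.$$
It is the set of minimizers of a convex function on $\Omega_i$, hence a nonempty compact interval. The graph of $B_i$ is closed. Let $b_i(u)=\min B_i(u)$.

Put $m=1/(1+\kappa)$, and choose any stepsizes $\lambda_k\in(0,m]$ with $\sum_k\lambda_k=\infty$. Set
$$\gamma_k=m\lambda_k\le\tfrac14,\qquad r_0=R,\qquad r_{k+1}^2=(1-\gamma_k)r_k^2,\qquad d_k^2=\frac{Nm\,r_k^2}{\lambda_k}. \tag{2}$$

**Algorithm 1.** Start from any $x_i^0\in\Omega_i$ and the common estimate $y^0=0$. For $k=0,1,\dots$:

a) *Randomization.* Each player independently draws $z_i^k\sim\mathcal M_{d_k}(b_i(y^k))$.

b) *Communication.* Partial sums of the $z_i^k$ are passed up a fixed spanning tree, and the total is passed back down.

c) *Decision update.* Each player sets
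$$x_i^{k+1}=(1-\lambda_k)x_i^k+\lambda_kb_i(y^k),\qquad y^{k+1}=(1-\lambda_k)y^k+\frac{\lambda_k}N\sum_jz_j^k. \tag{3}$$

**Remark 3.** Update (3) is a form of fictitious play [16], and a shrinking quantization interval also appears in [10]. The optimal privacy level comes from the calibration (2) and from changing the mechanism at $d_k=R$. An iteration needs a scalar minimization and two passes over the tree, while an iteration of [9] needs one gradient step and one local exchange.

## 4 Convergence Analysis

Let $h(u)=u-\frac1N\sum_ib_i(u)$ and $e^k=y^k-u^*$. Then
$$e^{k+1}=e^k-\lambda_kh(y^k)+\zeta^k,\qquad \zeta^k=\frac{\lambda_k}N\sum_i\big(z_i^k-b_i(y^k)\big). \tag{4}$$
Given the past $\mathcal F^k$, the summands of $\zeta^k$ are independent and centered. Lemma 1 and (2) give
$$\begin{aligned}\mathbb E[(\zeta^k)^2|\mathcal F^k]&\le12\gamma_kr_k^2,\\ \mathbb E[(\zeta^k)^4|\mathcal F^k]&\le3(12\gamma_kr_k^2)^2+192\gamma_kr_k^4\max\{\gamma_k/N,\ m^2r_k^2/R^2\}\le156\gamma_kr_k^4.\end{aligned} \tag{5}$$

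**Lemma 2.** Under Assumptions 1–3, $\inf_{|u-u^*|\ge\epsilon}h(u)\operatorname{sign}(u-u^*)>0$ for every $\epsilon>0$. Under Assumptions 1–4, each $B_i(u)$ is a singleton, $b_i$ is $\kappa$-Lipschitz, and $m\le h(u)/(u-u^*)\le1/m$ for $u\ne u^*$.

**Proof.** By (1), a profile with $x_i\in B_i(u)$ and $\bar x=u$ is the NE. Thus the interval $H(u)=u-\frac1N\sum_iB_i(u)$ does not contain zero when $u\ne u^*$. Since $H$ is locally bounded with closed graph, its sign is constant on each side of $u^*$, and it is bounded away from zero on compact sets avoiding $u^*$. The inclusion $H(u)\subseteq[u-R,u+R]$ now gives the first claim.

Under Assumption 4, adding the inequalities that define $x\in B_i(u)$ and $x'\in B_i(u')$ gives $\mu|x-x'|^2\le l|u-u'||x-x'|$. This proves uniqueness, the Lipschitz bound, and $|h(u)|\le(1+\kappa)|u-u^*|$.

Next let $x_i=b_i(u)$. By (1), the definition of $B_i$, and $|\bar x-\Pi_{\bar\Omega}u|\le|h(u)|$,
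$$\mu\|\mathbf x-\mathbf x^*\|^2\le\sum_i\big(F_i(x_i,\bar x)-F_i(x_i,\Pi_{\bar\Omega}u)\big)(x_i-x_i^*)\le l\sqrt N\,|h(u)|\,\|\mathbf x-\mathbf x^*\|.$$
Hence $|\bar x-u^*|\le\kappa|h(u)|$, and so $|u-u^*|\le(1+\kappa)|h(u)|$. ∎

**Theorem 1.**

1) Under Assumptions 1–3, if $\lambda_k\to0$, then $\mathbf x^k\to\mathbf x^*$ and $y^k\to u^*$ almost surely, for any choice of the parameter $\kappa\ge1$.

2) Under Assumptions 1–4, for all $i$ and $k$,
$$\mathbb E(e^k)^2\le16r_k^2,\qquad \mathbb E(e^k)^4\le2^{11}r_k^4,\qquad \mathbb E(x_i^k-x_i^*)^2\le64\kappa^2r_k^2. \tag{6}$$
In particular, $\lambda_k\equiv m$ gives $\mathbb E(x_i^k-x_i^*)^2\le64\kappa^2R^2(1-m^2)^k$ and almost sure convergence.

**Proof. Part I: Strictly monotone games.** Since $\sum_k\gamma_kr_k^2\le R^2$, the series $\sum_k\zeta^k$ converges almost surely by (5). Fix such a sample path and let $\tilde e^k=e^k+\sum_{p\ge k}\zeta^p$, so that $\tilde e^{k+1}=\tilde e^k-\lambda_kh(y^k)$.

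Fix $\epsilon>0$. Because $|h(y^k)|\le|e^k|+2R$, all large $k$ satisfy
$$|\tilde e^k-e^k|\le\epsilon,\qquad \lambda_k|h(y^k)|\le\max\{\epsilon,|\tilde e^k|/2\}.$$
If $|\tilde e^k|\ge2\epsilon$, Lemma 2 gives $|\tilde e^{k+1}|\le|\tilde e^k|-c_\epsilon\lambda_k$ for some fixed $c_\epsilon>0$. Otherwise $|\tilde e^{k+1}|\le3\epsilon$. As $\sum_k\lambda_k=\infty$, we get $\limsup_k|\tilde e^k|\le3\epsilon$. Thus $e^k\to0$.

The difference $y^k-\bar x^k$ obeys a recursion of the form (4) whose drift is the difference itself, so it tends to zero by the same argument. Closedness of the graph gives $\operatorname{dist}(b_i(y^k),B_i(u^*))\to0$. By (3) and convexity, $\operatorname{dist}(x_i^k,B_i(u^*))\to0$ as well. Every limit point of $\mathbf x^k$ therefore satisfies (1).

**Part II: Strongly monotone games.** Let $a=e^k-\lambda_kh(y^k)$. Lemma 2 gives $|a|\le(1-\gamma_k)|e^k|$. The bounds (6) hold at $k=0$. Suppose they hold at $k$, and drop this index from $\lambda,\gamma,r,\zeta$. Then
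$$\mathbb E(e^{k+1})^2\le\big(16(1-\gamma)^2+12\gamma\big)r^2\le16(1-\gamma)r^2 .$$
Using $4|a||\zeta|^3\le2a^2\zeta^2+2\zeta^4$, we also have
$$\mathbb E(e^{k+1})^4\le\mathbb E[a^4+8a^2\zeta^2+3\zeta^4]\le\big(2^{11}(1-\gamma)^4+2004\gamma\big)r^4\le2^{11}(1-\gamma)^2r^4,$$
where the last step uses $(2-\gamma)(1-\gamma)^2\ge63/64$.

By (3) and Minkowski's inequality, the $L^2$ norm of $x_i^{k+1}-x_i^*$ is at most $8\kappa(1-\lambda)r+4\kappa\lambda r$. Since $\gamma\le\lambda/2$, this is at most $8\kappa\sqrt{1-\gamma}\,r$, which completes the induction. For constant stepsizes the mean-square errors are summable, so the convergence is almost sure. ∎

**Remark 4.** Let $\lambda_k\equiv m$. While the trigger is used, a link carries a count of firings. Afterwards, $z_i^k/d_k$ is an integer, and $\mathbb E|z_i^k-z_i^{k-1}|=O(\kappa d_k)$ by Lemma 1 and (6). Coding each partial sum relative to its previous value therefore takes $O(\log(\kappa N))$ expected bits per link and iteration.

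## 5 Privacy Analysis

### 5.1 Privacy Level of Algorithm 1

**Theorem 2.**

1) For every $\alpha>0$, Algorithm 1 is $(0,\min\{\delta_1,\delta_2\})$-differentially private at radius $\alpha$, where $M=R/\alpha$ and
$$\delta_1=22\kappa(1+\kappa)^2\sqrt{\frac{\ln(1+64\kappa^2M^2/N)}N},\qquad \delta_2=\sqrt{1-(1+64\kappa^2M^2)^{-342\kappa^2(1+\kappa)^2/N}}<1 .$$

2) Suppose two games that are adjacent at player $i$ satisfy only Assumptions 1–3, and that $B_i(u^*)=\{x_i^*\}$. If $\lambda_k\to0$, their transcript laws are mutually absolutely continuous, and so have total variation distance below one.

**Proof.** The transcript is a fixed function of the released values. It suffices to compare the laws $P$ and $P'$ of these values in the two games. A history of released values determines $y^k$. Given that history, only the law of $z_i^k$ differs between the games, through the sensitivity $\Delta_k=|b_i(y^k)-b_i'(y^k)|$.

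**Part I: Uniform bounds.** Put $w=\alpha/(8\kappa)$. If $|e^k|<8w$, then $|b_i(y^k)-x_i^*|<\alpha$, so $b_i(y^k)$ is also the response in $\mathbf F'$. Hence $\Delta_k\le2\kappa|e^k|\mathbf 1\{|e^k|\ge8w\}$. By (6),
$$\mathbb E_P\Delta_k\le8\kappa\min\{r_k,r_k^4/w^3\},\qquad \mathbb E_P\Delta_k^2\le128\kappa^2\min\{r_k^2,r_k^4/w^2\}.$$

Let $\mathrm{tv}_k$ and $\mathrm{kl}_k$ be the $P$-expectations of the two divergences between the conditional laws of $z_i^k$. We have $d_k^{-2}=\gamma_k/(Nm^2r_k^2)$ and $\gamma_k\le2\int_{r_{k+1}}^{r_k}dr/r$. On this interval of integration, $r^2\le r_k^2\le4r^2/3$. Lemma 1 therefore yields, for every $K$,
$$\sum_{k<K}\mathrm{tv}_k\le\frac{11\kappa R}{Nm^2}\int_{r_K}^R\min\Big\{\frac1{r^2},\frac r{w^3}\Big\}dr, \tag{7}$$
$$\sum_{k\ge K}\mathrm{kl}_k\le\frac{342\kappa^2}{Nm^2}\int_0^{r_K}\min\Big\{\frac1r,\frac r{w^2}\Big\}dr\le\frac{342\kappa^2}{Nm^2}\ln\Big(1+\frac{r_K^2}{w^2}\Big). \tag{8}$$

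Let $P''$ use the conditional laws of $\mathbf F$ before iteration $K$ and those of $\mathbf F'$ from then on. Stepwise maximal coupling bounds $\mathrm{TV}(P'',P')$ by the left side of (7). The chain rule identifies $\mathrm{KL}(P\|P'')$ with the left side of (8). Both statements hold on the infinite horizon, since these divergences are the limits of their finite-horizon values. By Pinsker's inequality,
$$\mathrm{TV}(P,P')\le\sum_{k<K}\mathrm{tv}_k+\Big(\frac12\sum_{k\ge K}\mathrm{kl}_k\Big)^{1/2}. \tag{9}$$

Set $A=R/(w\sqrt N)=8\kappa M/\sqrt N$.

*Case I: $A\le1$.* Let $K\to\infty$. The integral in (7) is at most $3/(2w)$, so $\mathrm{TV}(P,P')\le16.5\,\kappa A/(m^2\sqrt N)$. This is at most $\delta_1$, because $A^2\ln2\le\ln(1+A^2)$.

*Case II: $A>1$.* Let $K$ be the first index with $r_K\le R/\sqrt N$. The integral in (7) is at most $1/r_K\le2\sqrt N/(\sqrt3R)$. Using $m\le1/2$ and $\ln(1+A^2)\ge\ln 2$, (9) gives
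$$\mathrm{TV}(P,P')\le\frac{\kappa}{m^2\sqrt N}\Big(12.8+6.6\sqrt{\ln(1+A^2)}\Big)\le\delta_1 .$$

The bound $\delta_2$ follows from (8) with $K=0$ and the Bretagnolle–Huber inequality $\mathrm{TV}\le\sqrt{1-e^{-\mathrm{KL}}}$ [17].

**Part II: Strictly monotone games.** For $u$ near $u^*$, the compact set $B_i(u)$ lies in $(x_i^*-\alpha,x_i^*+\alpha)$. The interval $B_i'(u)$ has the same intersection with this neighborhood, so $B_i'(u)=B_i(u)$. By Theorem 1, under either law, $\Delta_k=0$ for all large $k$ almost surely. The likelihood ratio is thus almost surely a finite product. Its factors are positive and finite by Lemma 1, which proves the claim. ∎

### 5.2 A Lower Bound for All Exact Algorithms

**Theorem 3.** There are absolute constants $c,M_0>0$ with the following property. Let $N\ge2$, $\kappa\ge1$, $\Omega_i=[-R,R]$ and $M=R/\alpha\ge M_0$. On any connected graph, every exact algorithm that is $(0,\delta)$-differentially private at radius $\alpha$ satisfies
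$$\delta\ge c\,\Psi(N,M),\qquad \Psi(N,M)=\min\Big\{1,\sqrt{\frac{\ln(1+M^2/N)}N}\Big\}.$$
The algorithm may depend on $\alpha$, and no rate of convergence is required.

The proof builds a test for the slope of a player's marginal cost. At each scale, the test correlates the remaining uncertainty about that player with the remaining uncertainty about the others. The idea that locating a root also reveals a slope goes back to Lai and Robbins [18]. We also use the standard product structure of transcripts [19,20].

Rescale so that $R=3$. Put $\beta=2^{-21}$ and $C_0=8/\beta$. Until the proof of Theorem 3, fix integers $2\le n\le N$ and $J\ge1$ with
$$2^{-J}\ge C_0\sqrt n\,\alpha. \tag{10}$$
Form $n$ groups of $q=\lfloor N/n\rfloor$ players, and set
$$\delta'=q\delta,\qquad \theta=\frac q{2N},\qquad \eta=\frac\theta{2-\theta}.$$
Note that $\frac1{8n}\le\eta\le\theta\le\frac1{2n}$.

**Test games.** Every player has a map $F(x,u)=\chi(x)+u$, which comes from the cost $\int_0^x\chi+xu-x^2/(2N)$. We use three types:

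- *flat with parameter $X$:* $\chi(x)=x-X$;
- *steep with parameter $Y$:* $\chi(x)=2x-(2-\theta)Y$;
- *kinked with parameters $(X,s)$:* the maximum of these two functions, with $Y=X-\eta s$.

Every assignment of types gives a game in $\mathcal C_\kappa$, with $\mu=l=1$. Members of a group share a type, and players outside the groups are flat with parameter zero.

Fix a group $i$. Let each group $\ell\ne i$ be flat with parameter $a_\ell\in[0,1]$, and put $S=\sum_{\ell\ne i}a_\ell$.

**Lemma 3.** Let $X\in[-1,2]$, $s\in[0,n]$ and $Y=X-\eta s$. If $S-s\ge\alpha/\eta$, changing group $i$ from flat to kinked changes the transcript law by at most $\delta'$ in total variation. If $s-S\ge\alpha/\eta$, the same holds for the change from steep to kinked.

**Proof.** The kinked function is the flat one to the left of $v=(1-\theta)X-\theta s$ and the steep one to its right. At an interior equilibrium where group $i$ plays $x$, the aggregate is $u=\theta(x+S)/(1-\theta)$. Solving $\chi(x)+u=0$ gives
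$$x_{\rm flat}=(1-\theta)X-\theta S=v-\theta(S-s),\qquad x_{\rm steep}=(1-\theta)Y-\eta S=v+\eta(s-S).$$
In both cases $|x|\le2$ and $|u|\le4/3$, so all decisions are indeed interior.

Under the respective hypothesis, the change leaves $\chi$ unaltered within distance $\alpha$ of the equilibrium decision. Changing the $q$ members one at a time gives a chain of $q$ adjacent pairs. ∎

**Posterior densities.** List the symbols of each round in a fixed order. A finite transcript $\tau$ occurs exactly when every player's seed is consistent with it. Its probability therefore factors as
$$p_0(\tau)\prod_{\ell=1}^np_\ell(\tau\mid\text{type of group }\ell),$$
where $p_0$ accounts for the ungrouped players. Appending one symbol changes at most one factor.

From now on, $\mathbb P$ and $\mathbb E$ refer to the experiment in which all groups are flat, with independent uniform parameters $a_\ell\in[0,1]$. Given $\tau$, the parameters and seeds are independent across groups. The density of $a_\ell$ on $[0,1]$ is
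$$g_\ell(x)=\frac{p_\ell(\tau\mid\text{flat }x)}{P_\ell(\tau)},\qquad P_\ell(\tau)=\int_0^1p_\ell(\tau\mid\text{flat }x)\,dx .$$
We use this formula for all real $x$.

A *level-$j$ cell* is a dyadic subinterval of $[0,1]$ of length $\rho_j=2^{-j}$. Call group $\ell$ *rough at level $j$* if the $L^1[0,1]$ distance from $g_\ell$ to the functions constant on these cells exceeds $1/48$. Otherwise call it *smooth*. If $\bar g_\ell$ denotes the cellwise average, a smooth group has $\|g_\ell-\bar g_\ell\|_1\le1/24$.

Let $\tau_j$ be the shortest prefix of the transcript at which at least $\lfloor n/2\rfloor$ groups are rough at level $j$.

**Lemma 4.** Almost surely, $\tau_j$ is finite, it is a prefix of $\tau_{j+1}$, and exactly $\lfloor n/2\rfloor$ groups are rough at level $j$ at $\tau_j$.

**Proof.** The equilibrium aggregate is $u^*=\theta\sum_\ell a_\ell$, and group $\ell$ plays $a_\ell-u^*$. For $\ell=1,2$, let $\hat u_\ell^k$ be $a_\ell$ minus the decision of one member after round $k$. By exactness and boundedness, both sequences converge to $u^*$ in $L^2$.

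Given the first $k$ rounds, $\hat u_1^k$ and $\hat u_2^k$ are independent. The expected conditional variance of $\hat u_1^k$ is thus at most $\mathbb E(\hat u_1^k-\hat u_2^k)^2$, which tends to zero. The expected conditional variance of $u^*$ then tends to zero. By conditional independence, so does that of every $a_\ell$.

A smooth density gives mass at most $13/24$ to any interval of length $\rho_j/2$, so its variance is at least $c\rho_j^2$. Hence all groups are rough with probability tending to one, and $\tau_j$ is finite.

No group is rough initially, and one symbol changes at most one density. Finally, roughness at level $j+1$ implies roughness at level $j$. ∎

**Uncertainty about the other groups.** Fix $i$ and $1\le j\le J$. Write $\rho=\rho_j$ and $\sigma=\sqrt n\rho$, and evaluate all densities at $\tau_j$. Let $\mathcal T_j$ be the set of values that $\tau_j$ takes with positive probability. No member of $\mathcal T_j$ is a prefix of another. Put $g=g_i$ and
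$$\tilde g(y)=\frac{p_i(\tau_j\mid\text{steep }y)}{P_i(\tau_j)},\qquad \hat g(x,s)=\frac{p_i(\tau_j\mid\text{kinked }(x,s))}{P_i(\tau_j)} .$$
The joint density of $(\tau_j,a_{-i})$ is
$$p_0(\tau)P_i(\tau)\prod_{\ell\ne i}p_\ell(\tau\mid\text{flat }a_\ell). \tag{11}$$
Multiplying (11) by $g$, $\tilde g$ or $\hat g$ gives the probability of $\tau$ when group $i$ has the corresponding type.

Let $\mathcal H_j$ be generated by $\tau_j$ and the level-$j$ cells containing $a_\ell$, $\ell\ne i$. Given $\mathcal H_j$, all parameters remain independent, and $a_i$ has density $g$. Let $\varepsilon_\ell\in\{0,1\}$ indicate that $a_\ell$ is in the right half of its cell. Define
$$\hat S=\mathbb E[S|\mathcal H_j],\quad V=\frac{S-\hat S}\sigma,\quad U=\frac1{\sqrt n}\sum_{\ell\ne i}\big(\varepsilon_\ell-\mathbb E[\varepsilon_\ell|\mathcal H_j]\big),\quad \Gamma=\mathbb E[UV|\mathcal H_j].$$
Conditionally, $U$ and $V$ are sums of independent centered variables with ranges of length at most $n^{-1/2}$. Their conditional second moments are at most $1/4$, and their conditional fourth moments are at most $1$.

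We have $\Gamma=\frac1n\sum_{\ell\ne i}\operatorname{Cov}(a_\ell/\rho,\varepsilon_\ell\mid\mathcal H_j)$. These covariances lie in $[0,1/4]$ and are independent given $\tau_j$. For the uniform density on a cell the covariance is $1/8$, and an $L^1$ change of size $\epsilon$ alters it by at most $3\epsilon/2$. For a smooth group, its mean given $\tau_j$ is therefore at least $\frac18-\frac32\cdot\frac1{24}=\frac1{16}$.

If group $i$ is rough, or if $n\ge3$, at least $n/4$ of the other groups are smooth. In either case, with $\mathcal A=\{\Gamma\ge1/128\}$,
$$\mathbb E[\Gamma|\tau_j]\ge\frac1{64},\qquad \mathbb P(\mathcal A|\tau_j)\ge\frac1{32},\qquad \mathbb P(\mathcal A^c|\tau_j)\le\frac Cn. \tag{12}$$
The second bound uses $\Gamma\le1/4$, and the third is Chebyshev's inequality.

Flat and steep types are never adjacent. The next lemma shows that they are nevertheless hard to distinguish at $\tau_j$, because the equilibrium may still lie on either side of the kink.

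**Lemma 5.** We have $\delta'\ge c/\sqrt n$. If $n\ge3$, there is also an $\mathcal H_j$-measurable $\Lambda$ with $\mathbb E\Lambda\le C\delta'$ such that
$$\int_0^1|g(x)-\tilde g(x-\eta s)|\,dx\le\Big(1+\frac{|s-\hat S|}\sigma\Big)\Lambda\qquad\text{for all } s\in[0,n]. \tag{13}$$

**Proof. Part I: An averaged bound.** Condition on $\mathcal H_j$ and suppose that $\mathcal A$ holds. Then $\mathbb EV^2\ge4\Gamma^2\ge2^{-12}$, and Hölder's inequality gives $\mathbb E|V|\ge(\mathbb EV^2)^{3/2}\ge8\beta$. Since $V$ is centered, for either sign,
$$4\beta\le\mathbb E(\pm V)_+\le2\beta+\beta^{-1}\mathbb P(2\beta\le\pm V\le\beta^{-1})+\beta\,\mathbb EV^2 .$$
Both probabilities are therefore at least $\beta^2$.

Let $I=[\hat S-\beta\sigma,\hat S+\beta\sigma]$. It follows that, on $\mathcal A$, we have $I\subseteq[0,n]$ and
$$\mathbb P\big(\beta\sigma\le\pm(S-s)\le2\sigma/\beta\ \big|\ \mathcal H_j\big)\ge\beta^2\qquad\text{for } s\in I. \tag{14}$$

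Define the $\tau_j$-measurable functions
$$D_+(s)=\int_{-1}^2|g(x)-\hat g(x,s)|\,dx,\qquad D_-(s)=\int_{-1}^2|\hat g(x,s)-\tilde g(x-\eta s)|\,dx .$$
By (10), $\beta\sigma\ge8n\alpha\ge\alpha/\eta$. Apply Lemma 3 to the disjoint events indexed by $\mathcal T_j$, use (11), and integrate over $x$, $s$ and $a_{-i}$. This gives
$$\mathbb E\int_0^n\mathbf 1\{\beta\sigma\le\pm(S-s)\le2\sigma/\beta\}\,D_\pm(s)\,ds\le12\sigma\delta'/\beta .$$
Let $D=D_++D_-$. Let $\bar D$ be its average over $I$ on $\mathcal A$, and zero elsewhere. By (14), $\mathbb E\bar D\le C\delta'$.

**Part II: Shifts of $g$.** Work on $\mathcal A$, and let $|\omega|\le\eta\beta\sigma$. For $s$ in one half of $I$, the point $s+\omega/\eta$ also lies in $I$. Comparing both $g(x)$ and $g(x+\omega)$ with $\tilde g(x-\eta s)$ gives
$$\int_{-1/2}^{3/2}|g(x+\omega)-g(x)|\,dx\le D(s)+D(s+\omega/\eta).$$
Averaging over that half bounds the left side by $4\bar D$. Splitting a longer shift into equal steps, we obtain
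$$\int_0^1|g(x+\omega)-g(x)|\,dx\le4\Big(1+\frac{|\omega|}{\eta\beta\sigma}\Big)\bar D\qquad\text{for } |\omega|\le\tfrac12. \tag{15}$$

If group $i$ is also rough, then, since $\rho/(\eta\sigma)\le8\sqrt n$,
$$\frac1{48}\le\|g-\bar g\|_1\le\frac1\rho\int_{-\rho}^{\rho}\int_0^1|g(x+\omega)-g(x)|\,dx\,d\omega\le C\sqrt n\,\bar D .$$
With (12), this yields $\mathbb P(i\text{ is rough})\le C\sqrt n\,\delta'$. Summing over $i$ and using Lemma 4 proves $\delta'\ge c/\sqrt n$.

**Part III: The pointwise bound.** On $\mathcal A$, choose $s_1\in I$ with $D(s_1)\le\bar D$. For $s\in[0,n]$ put $\omega=\eta(s_1-s)$. Then $|\omega|\le1/2$ and $\tilde g(x-\eta s)=\tilde g(x+\omega-\eta s_1)$. The triangle inequality through $g(x+\omega)$, together with (15), proves (13) with $\Lambda=C\bar D$.

On $\mathcal A^c$, take $\Lambda=1+\int_{-1}^1\tilde g$. This expression is $\tau_j$-measurable, and its mean is at most $3$ by (11). By (12), it contributes at most $C/n\le C\delta'$ to $\mathbb E\Lambda$. ∎

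We now combine the $J$ scales.

**Lemma 6.** We have $\delta'\ge c\min\{1,\sqrt{J/n}\}$.

**Proof.** By Lemma 5 we may assume $n\ge3$. Fix a group $i$.

**Part I: The test.** At level $j$, let $\varsigma=\operatorname{sign}(g-\bar g)$, with cellwise average $\bar\varsigma$. Define
$$\xi_j(x)=\frac1{2\rho_j}\int_0^x(\varsigma-\bar\varsigma)\quad\text{on }[0,1],$$
and extend it by zero. It vanishes at all cell endpoints, and
$$|\xi_j|\le1,\qquad|\xi_j'|\le\frac1{\rho_j},\qquad\rho_j\int\xi_j'g=\frac12\|g-\bar g\|_1\ge\frac{\mathbf 1\{i\text{ is rough}\}}{96}. \tag{16}$$

Let $U^\circ=\Pi_{[-64,64]}U$ and $\psi_j=(U^\circ-\mathbb E[U^\circ|\mathcal H_j])/128$. Then $|\psi_j|\le1$. This variable is determined by $\tau_j$ and the level-$(j+1)$ cells of $a_{-i}$, and it is centered given $(\mathcal H_j,a_i)$. Since $|U-U^\circ|\le U^2/64$ and $\mathbb E[|V|U^2|\mathcal H_j]\le1/2$, (12) gives
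$$\mathbb E[V\psi_j|\tau_j]\ge\frac1{128}\Big(\frac1{64}-\frac1{128}\Big)=2^{-14}. \tag{17}$$

Set $Z_j(x)=\sum_{p\le j}\xi_p(x)\psi_p$. The function $Z_{j-1}$ is $\mathcal H_j$-measurable and $\rho_j^{-1}$-Lipschitz. Its summands at $x=a_i$ are orthogonal, so $\mathbb EZ_{j-1}(a_i)^2\le J$. The test statistic is
$$W=\sin(tZ_J(a_i)),\qquad t=\frac{c_1}{4\sqrt J},\qquad c_1=\frac{2^{-14}}{288}.$$

**Part II: Privacy bounds the change in its mean.** Let $\mathbb Q$ be the experiment with the same uniform vector $a$, but with group $i$ steep with parameter $a_i-\eta S$. Under $\mathbb Q$, say that level $j$ is *reached* if the transcript has a prefix in $\mathcal T_j$. All earlier levels are then reached too. Terms belonging to levels that are not reached are set to zero.

By (11), every bounded $\Phi(\tau_j,a_i,a_{-i})$ satisfies
$$\mathbb E\Phi=\mathbb E\int_0^1\Phi(\tau_j,x,a_{-i})g(x)\,dx,\qquad \mathbb E_{\mathbb Q}\Phi=\mathbb E\int_0^1\Phi(\tau_j,x,a_{-i})\tilde g(x-\eta S)\,dx. \tag{18}$$
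By (13), these differ by at most $C\delta'\sup|\Phi|$. Taking $\Phi=1$ shows that level $J$ is missed with $\mathbb Q$-probability at most $C\delta'$. Consequently $|\mathbb E_{\mathbb Q}W-\mathbb EW|\le C\delta'$.

Let $G_j=\xi_j\cos(tZ_{j-1})$. Taylor's formula gives
$$W=\sum_{j=1}^J\big(tG_j(a_i)\psi_j+\mathcal R_j\big),\qquad|\mathcal R_j|\le t^2/2,$$
where $\mathcal R_j$ is a function of $(\tau_j,a)$ that vanishes if level $j$ is not reached. We have $\mathbb E[G_j(a_i)\psi_j]=0$. Applying (18) to each remainder, we get
$$t\sum_{j=1}^J\mathbb E_{\mathbb Q}[G_j(a_i)\psi_j]\le C\delta'(1+Jt^2)\le C\delta'. \tag{19}$$

**Part III: Every level changes the mean.** The function $G_j$ is $(2/\rho_j)$-Lipschitz on $\mathbb R$ and supported in $[0,1]$. Hence
$$L(s)=\int G_j(x)\tilde g(x-\eta s)\,dx=\int G_j(y+\eta s)\tilde g(y)\,dy$$
is absolutely continuous, with $L'(s)=\eta\int G_j'(x)\tilde g(x-\eta s)\,dx$ almost everywhere. Integrating from $\hat S$ to $S$ and using (13),
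$$\Big|L(S)-L(\hat S)-\eta\sigma V\int G_j'g\Big|\le2\eta\sqrt n\,(|V|+V^2)\Lambda .$$
By (18), $\mathbb E_{\mathbb Q}[G_j(a_i)\psi_j]=\mathbb E[L(S)\psi_j]$. Also $\mathbb E[L(\hat S)\psi_j]=0$. Therefore
$$\mathbb E_{\mathbb Q}[G_j(a_i)\psi_j]\ge\eta\sqrt n\Big(\mathbb E\Big[V\psi_j\,\rho_j\int G_j'g\Big]-C\delta'\Big).$$

The product rule gives $\rho_j|G_j'-\xi_j'|\le t^2Z_{j-1}^2/2+t$, and $|\mathbb E[V\psi_j|\mathcal H_j]|\le1$. Replacing $G_j'$ by $\xi_j'$ thus changes the expectation on the right by at most $t^2J/2+t\le c_1/2$. The factor $\rho_j\int\xi_j'g$ is nonnegative and $\tau_j$-measurable, so (16) and (17) yield
$$\mathbb E_{\mathbb Q}[G_j(a_i)\psi_j]\ge\eta\sqrt n\Big(3c_1\,\mathbb P(i\text{ is rough at }\tau_j)-\frac{c_1}2-C\delta'\Big).$$

By Lemma 4, the average of this probability over $i$ is at least $1/3$. Substituting into (19) and averaging over $i$ gives
$$tJ\eta\sqrt n\,(c_1/2-C\delta')\le C\delta' .$$
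Since $tJ\eta\sqrt n\ge c\sqrt{J/n}$, either $\delta'\ge c$ or $\delta'\ge c\sqrt{J/n}$. ∎

**Proof of Theorem 3.** Take $M_0=9C_0$ and $n=\min\{N,\lfloor(M/(6C_0))^2\rfloor\}$. Then $n\ge2$, and since $\alpha=3/M$, (10) holds with $J=1$. Let $J$ be the largest integer satisfying (10).

If $n=N$, then $\delta'=\delta$ and $M^2/N\le9C_0^24^{J+1}$. Hence $\ln(1+M^2/N)\le CJ$, and Lemma 6 gives the claim.

If $n<N$, Lemma 5 gives
$$\delta\ge\frac nN\delta'\ge\frac{c\sqrt n}N\ge\frac{cM}N\ge c\,\Psi(N,M).\qquad∎$$

Since $\ln(1+64\kappa^2x)\le64\kappa^2\ln(1+x)$ for $x\ge0$, Theorems 1–3 determine the optimal level.

**Corollary 1.** In the setting of Theorem 3, let $\delta^*$ be the infimum of the privacy levels of exact algorithms. Then
$$c\,\Psi(N,M)\le\delta^*\le176\,\kappa^2(1+\kappa)^2\,\Psi(N,M).$$
Algorithm 1 with $\lambda_k\equiv m$ meets the upper bound for all $\alpha$ simultaneously, and it converges linearly.

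**Remark 5.** The cumulative level in [9, Theorem 2] is a constant $\tilde C$ times a quantity that tends to zero as the quantization interval grows and the trigger coefficient shrinks. That algorithm falls under Definition 1. By Theorem 3, if it is exact, then $\tilde C$ cannot be independent of both the adjacent pair and these two design parameters.

## 6 Example

Consider the energy consumption game with $f_i=(x_i-\hat x_i)^2+(0.2\bar x+5)x_i$ and decision intervals of length $5$. The case $N=5$ is simulated in [9]. After centering the intervals, Assumptions 1–4 hold with $R=2.5$, $\mu=2$, $l=0.2$ and $\kappa=1$. With $\lambda_k\equiv1/2$, Theorems 1 and 2 give
$$\mathbb E(x_i^k-x_i^*)^2\le400\,(3/4)^k,\qquad \delta\le\frac{1760}{\alpha N}.$$
The constants have not been optimized, and the second bound is informative only for large populations.

## 7 Conclusion

For a fixed condition number and $M\ge M_0$, the best infinite-horizon privacy level of exact distributed NE seeking has order $M/N$ when $M\le\sqrt N$, and order $\min\{1,\sqrt{\ln(1+M^2/N)/N}\}$ when $M\ge\sqrt N$. A stochastic trigger followed by a stochastic quantizer attains both orders while converging linearly. The sharp dependence on the condition number and the extension to vector decisions remain open.
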